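\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Grenander-type Estimation and Nonlinear Pricing without Myerson Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the estimation of the ironed virtual value from $n$ independent observations of a private value. We show that the Grenander-type construction, which was proposed for Myerson regular densities, needs neither regularity nor a density. For every distribution on $[0,1]$, it estimates the positive part of the ironed virtual value at the cube-root rate in mean square, with a universal constant. It also has a scaled, possibly degenerate, Chernoff limit at almost every value. We then determine the minimax regret of data-based nonlinear pricing, with linear utility and bounded quantities, for every nondecreasing lower semicontinuous cost function. The formula is exact up to universal constants and a term of order $1/n$. The plug-in menu attains it, and knowing that the distribution is regular does not improve it. Under a quadratic cost the regret is of order $n^{-2/3}$, whereas the earlier distribution-free guarantee is $n^{-1/2}$. The formula extends to $N$ asymmetric bidders with independent values, up to a factor $N^4$.

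\bigskip
\noindent{\bf Keywords:} Ironed virtual value, Nonlinear pricing, Tuning-parameter-free, Chernoff's distribution, Minimax regret.
\end{abstract}

\section{Introduction}

A main reason to estimate the distribution of private values is to design a selling mechanism. Both the optimal auction \citep{myerson} and the optimal nonlinear price schedule \citep{mussa} depend on that distribution through one function, the ironed virtual value. This paper asks how well this function can be estimated from an independent and identically distributed (iid) sample of $n$ values, such as bids in second-price auctions. It also asks how much profit a seller loses by using the estimate. We call this loss the regret.

Existing answers are of two kinds. The first restricts the distribution. \citet{xie} uses Myerson regularity as a shape constraint to build a Grenander-type estimator, which has no tuning parameter and converges at the cube-root rate when the density is continuously differentiable. Regularity is fragile, however: it can fail when two groups of buyers are pooled, or when values bunch at round numbers. The second kind allows any bounded distribution. It bounds the regret at the rate $n^{-1/2}$ and makes no claim about the accuracy of the virtual value.

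We show that the cube-root theory holds for every distribution on $[0,1]$. The Grenander-type estimator of the positive part of the ironed virtual value has mean squared error at most a universal constant times $n^{-2/3}$. At almost every value, the estimator has a scaled Chernoff limit, with a scale that may be zero. Atoms, gaps, singular parts and infinitely many ironed intervals are all allowed.

Our main result is a formula for the minimax regret when utility is linear in a bounded quantity. With one buyer, the formula depends only on the seller's marginal cost curve, and it is exact up to universal constants and a term of order $1/n$. The plug-in menu attains it over all distributions, while the lower bound already holds over regular ones. For the cost $x^\gamma/\gamma$, the minimax regret is of order $n^{-2/3}$ if $1<\gamma<4$, of order $(\log n/n)^{2/3}$ if $\gamma=4$, and of order $n^{-\gamma/(2\gamma-2)}$ if $\gamma>4$. With $N$ independent bidders, the formula applies to the residual supply curves, up to a factor $N^4$ that we do not claim to be sharp. For instance, it gives the rate $n^{-2/3}$ in an advertising auction with a positive opportunity cost and independent click rates that have bounded densities.

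The reason for the fast rates is the following. A price is hard to learn at marginal cost $c$ only when many buyers have virtual values close to $c$. This can happen at any given $c$, but a probability distribution cannot be concentrated near every $c$ at once. A seller whose marginal cost varies therefore meets the hard case on few of the units sold.

The literature on learning mechanisms has used the ironed empirical revenue curve and its variants for some time \citep{elkind,cole,rs}, and we do not claim the estimator as new. For one item and values in $[0,1]$, the minimax regret is $\sqrt{N/n}$ up to logarithms \citep{ghz}. For a posted price, the rate $n^{-2/3}$ is known under smoothness and curvature conditions \citep{segal,prasad} and under a monotone hazard rate \citep{hmr,jin}. \citet{hanneke} study learning curves for revenue maximization. For nonlinear pricing, the closest work is \citet{gf}, who bound the regret of the empirically optimal menu at the rate $n^{-1/2}$. \citet{balcan} study a version in which the seller also designs information. We know of no earlier distribution-free rate faster than $n^{-1/2}$ for this problem, and of no formula for how the rate depends on the cost.

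The paper also belongs to the literature on shape restrictions that began with \citet{grenander}. \citet{patilea} and \citet{jankowski} study the monotone density estimator under misspecification. Our limit theorem uses the switching relation of \citet{groeneboom} and the cube-root argument of \citet{kim}. Replacing smoothness by the almost everywhere second derivative of a convex function follows the example of \citet{schutt} for random polytopes. Treating a menu as a family of posted prices is the demand-profile method of \citet{wilson}.

\section{The model and the estimator}

We begin with one bidder, whose private value $V$ has distribution function $F$. Since truthful bidding is dominant in a second-price auction, we treat past bids as observed values.

\begin{assumption}[Bounded values]\label{as:values}
The observations $V_1,\dots,V_n$ and the future value $V$ are iid draws from a distribution $F$ on $[0,1]$.
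\end{assumption}

Let $S(p)\equiv\Pp(V\ge p)$ be the demand curve, and let $Q(q)\equiv\max\{p\in[0,1]:S(p)\ge q\}$ be its inverse. The revenue curve is $R(q)\equiv qQ(q)$. Let $\bar R$ be its least concave majorant on $[0,1]$, and let $\psi$ be the right derivative of $\bar R$, with $\psi(1)\equiv-\infty$. The ironed virtual value is
\[
\varphi(v)\equiv\psi(1-F(v)).
\]
We write $\mathcal F$ for the set of all distributions on $[0,1]$. The subset $\mathcal F_{\rm reg}$ consists of the Myerson regular ones: they are supported on an interval, where they have a positive density $f$ and $v-(1-F(v))/f(v)$ is nondecreasing. For these distributions, $\varphi$ agrees almost everywhere on the support with the latter function.

Our estimator $\hat\varphi_n$ is the ironed virtual value of the empirical distribution function $F_n$. It has no tuning parameter. To relate it to \citet{xie}, order the sample as $V_{(1)}\ge\dots\ge V_{(n)}$. The points $(V_{(j)},n/j)$ trace the graph of $(1-F_n)^{-1}$. Let $\hat\Lambda_n$ be their greatest convex minorant, with right derivative $\hat\lambda_n$.\footnote{\citet{xie} adds $1/n$ to $1-F_n$ and converts $\hat\lambda_n$ into a density estimate. We omit this adjustment and estimate the virtual value, which exists even when a density does not.}

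\begin{proposition}\label{pr:equiv}
For $V_{(n)}\le v<V_{(1)}$, we have $\hat\varphi_n(v)=v-\hat\Lambda_n(v)/\hat\lambda_n(v)$.
\end{proposition}

Thus $\hat\varphi_n$ is the virtual value of the Grenander-type fit $1-1/\hat\Lambda_n$.

We now describe the seller's problem. There are $N\ge1$ bidders with distributions $\mathbf F=(F^1,\dots,F^N)$. Each satisfies Assumption \ref{as:values}, and samples and future values $V^i$ are independent across bidders. Bidder $i$ values a quantity $x_i\in[0,1]$ at $V^ix_i$ and has quasilinear utility. Before selling, the seller observes a state $\xi$, which has a known law and is independent of the values and the data.

\begin{assumption}[Cost]\label{as:cost}
The cost $C(x,\xi)\in[0,\infty]$ of the allocation $x\in[0,1]^N$ is known and jointly measurable. It is lower semicontinuous and nondecreasing in $x$, and $C(0,\xi)=0$.
\end{assumption}

Infinite costs express feasibility constraints. The model of \citet{mussa} has $N=1$ and a convex cost with no state. In an \emph{advertising auction}, one slot with opportunity cost $c_0$ is for sale, and $\xi_i\in[0,1]$ is the click rate of bidder $i$. The seller can give up to $\xi_i$ expected clicks to one bidder $i$ at cost $c_0$, or keep the slot.

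A mechanism is a possibly random rule for allocations and payments that is dominant-strategy incentive compatible and individually rational. Define the convex function
\[
\Phi(w)\equiv\E\max_{x\in[0,1]^N}\{w\cdot x-C(x,\xi)\},\qquad w\in\mathbb R^N .
\]
It depends on $w$ only through the positive parts $w_i^+$. By the argument of \citet{myerson}, which needs no density \citep{monteiro} and is recalled in the appendix,
\begin{equation}\label{eq:myerson}
\E[\text{payment of }i]\le\E[\varphi_i(V^i)x_i],\qquad
\text{optimal profit}=\E\,\Phi(\varphi_1(V^1),\dots,\varphi_N(V^N)).
\end{equation}
The regret $\Reg(M,\mathbf F)$ is the optimal profit minus the expected profit of the mechanism $M$.

The \emph{plug-in mechanism} $\hat M_n$ converts each bid $v_i$ into $w_i=\hat\varphi_{i,n}(v_i)^+$. It then maximizes $w\cdot x-C(x,\xi)$, using a fixed measurable selection with $x_i=0$ whenever $w_i=0$. The quantity $x_i$ is nondecreasing in $v_i$, and bidder $i$ pays $v_ix_i(v_i)-\int_0^{v_i}x_i(u)\,du$.

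The regret will be governed by the \emph{residual supply curves}. For $w\in[0,1]^N$, let $G_{i,w}(s)$ be the right derivative of $s\mapsto\Phi(s,w_{-i})$. This is the expected quantity given to bidder $i$ when her virtual value is $s$ and those of her rivals are $w_{-i}$. It is nondecreasing, vanishes for $s<0$, and is at most one. When $N=1$ there is a single such curve $G$. For a convex cost with no state, $G$ is the inverse of the marginal cost.

\section{Asymptotic properties}

Throughout, $K$ denotes a positive universal constant that may change between occurrences. No upper bound or limit in this section assumes regularity or a density.

\subsection{Convergence rate and asymptotic distribution}

We first bound the probability that the true and estimated virtual values fall on opposite sides of a band. The probability is taken over both the sample and the future value.

\begin{lemma}\label{lm:cross}
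Let Assumption \ref{as:values} hold. For all $a<b\le1$,
\[
\Pp\big(\varphi(V)\le a,\ \hat\varphi_n(V)\ge b\big)+\Pp\big(\varphi(V)\ge b,\ \hat\varphi_n(V)\le a\big)\le\frac{K(1-a)^2}{n(b-a)^2}.
\]
\end{lemma}

About $1/t$ bands of width $t$ cover $[0,1]$, and this produces the cube-root rate. We take positive parts because negative virtual values can be unbounded and such bidders are not served.

\begin{theorem}[Convergence rate]\label{th:rate}
Let Assumption \ref{as:values} hold. For all $n\ge1$ and $t>0$,
\[
\Pp\big(|\hat\varphi_n(V)^+-\varphi(V)^+|\ge t\big)\le\frac{K}{nt^3},
\qquad
\E\int(\hat\varphi_n^+-\varphi^+)^2\,dF\le Kn^{-2/3}.
\]
\end{theorem}

We next give the exact limits at a fixed $F$. Let $\mathbf B$ be a two-sided Brownian motion, so that $Z\equiv\argmax_s\{\mathbf B(s)-s^2\}$ has Chernoff's distribution. Let $\kappa(v)\ge0$ be minus the right derivative of $\psi$ at $1-F(v)$, which exists for $F$-almost every $v$. Let $\pi$ be the law of $\varphi(V)$, and let $g$ be the density of its absolutely continuous part.

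For a seller of one unit at cost $c$, let $p(c)$ be an optimal price. Let $r_n(c)$ be the regret from posting the lowest $v$ with $\hat\varphi_n(v)\ge c$, or from not selling if there is no such $v$.

\begin{theorem}[Asymptotic distribution]\label{th:limit}
Let Assumption \ref{as:values} hold.
\begin{enumerate}[label=(\roman*)]
\item For $F$-almost every $v$,
\[
n^{1/3}(\hat\varphi_n(v)-\varphi(v))\overset{d}{\to}\big(4\kappa(v)(v-\varphi(v))^2\big)^{1/3}Z .
\]
\item For Lebesgue-almost every $c\in[0,1]$,
\[
n^{2/3}\,\E r_n(c)\to r_\infty(c)\equiv\big(2(p(c)-c)^4g(c)\big)^{1/3}\,\E Z^2 .
\]
\item If also Assumption \ref{as:cost} holds, $N=1$, and $G$ is Lipschitz on $\mathbb R$, then
\[
n^{2/3}\,\E\Reg(\hat M_n,F)\to\int_0^1r_\infty\,dG .
\]
\end{enumerate}
\end{theorem}

The limit in (i) is zero at atoms and inside ironed intervals. If $F$ is smooth and regular, then $\kappa=\varphi'/f$. Multiplying the scale by $f^2/(1-F)$, as the delta method prescribes, then recovers the constant that \citet{xie} obtains for the density. Part (ii) shows that, for each fixed $F$, a rate slower than $n^{-2/3}$ can occur only on a null set of costs.

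\subsection{Minimax optimality}

The rate in Theorem \ref{th:rate} cannot be improved, even by a researcher who knows that $F$ is regular.

\begin{proposition}\label{pr:lower}
For all $n\ge1$ and every estimator $\tilde\varphi_n$,
\[
\sup_{F\in\mathcal F_{\rm reg}}\E\int(\tilde\varphi_n-\varphi^+)^2\,dF\ge n^{-2/3}/K .
\]
\end{proposition}

For the regret, the optimal rate depends on the cost. Given a supply curve $G$, define the marginal cost $c(x)\equiv\inf\{s:G(s)\ge x\}$ on $I\equiv(0,G(1)]$. For $t\ge0$, let
\[
L_t(x)\equiv\big|\{y\in I:(y-x)(c(y)-c(x))\le t\}\big|,
\]
where $|\cdot|$ is Lebesgue measure. This is the length of the range around $x$ on which the cost is linear up to an error of order $t$. Set
\[
A(t)\equiv\int_I(1-c(x))^2L_t(x)\,dx,\qquad
\varepsilon_n(G)\equiv\sup\{t\ge0:nt^2\le A(t)\}.
\]
Finally, let $\varepsilon_n\equiv\max_i\sup_{w\in[0,1]^N}\varepsilon_n(G_{i,w})$.

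\begin{theorem}[Minimax regret]\label{th:minimax}
Let Assumptions \ref{as:values} and \ref{as:cost} hold, with independence across bidders. For all $n,N\ge1$,
\[
\frac{\varepsilon_n}{K}-\frac1n
\ \le\ \inf_{\tilde M_n}\sup_{\mathbf F\in\mathcal F_{\rm reg}^N}\E\Reg(\tilde M_n,\mathbf F)
\ \le\ \sup_{\mathbf F\in\mathcal F^N}\E\Reg(\hat M_n,\mathbf F)
\ \le\ KN^4\Big(\varepsilon_n+\frac1n\Big),
\]
where the infimum is over all rules that map the data to a mechanism.
\end{theorem}

Since $A\le1$, we always have $\varepsilon_n\le n^{-1/2}$. A constant marginal cost $c<1$ gives $\varepsilon_n=(1-c)n^{-1/2}$, the known rate for a posted price.

In the other direction, $c(\cdot)$ has a finite derivative almost everywhere, so $\liminf_{t\downarrow0}L_t(x)/\sqrt t>0$ for almost every $x$. By Fatou's lemma, $\varepsilon_n(G)$ is at least of order $n^{-2/3}$ whenever $G(s)>0$ for some $s<1$. In any such fixed problem, the terms $1/n$ are therefore negligible.

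\begin{corollary}\label{co:rates}
In the setting of Theorem \ref{th:minimax}, the minimax regret, over either regular or arbitrary distributions, behaves as follows as $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For one buyer and a finite convex cost with no state, it is of order $n^{-1/2}$ if the cost has a linear piece with slope less than one, and is $o(n^{-1/2})$ otherwise.
\item For one buyer and $C(x)=x^\gamma/\gamma$, it is of order
\[
n^{-2/3}\ \ (1<\gamma<4),\qquad(\log n/n)^{2/3}\ \ (\gamma=4),\qquad n^{-\gamma/(2\gamma-2)}\ \ (\gamma>4).
\]
\item In the advertising auction with $N$ fixed, suppose that the click rates are independent with bounded densities, $c_0>0$, and $\Pp(\xi_1>c_0)>0$. Then it is of order $n^{-2/3}$.
\end{enumerate}
\end{corollary}

The estimate $\hat\varphi_n$ does not depend on the cost, so one estimate per bidder attains all of these rates.

\section{Conclusion}

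For bounded values, the Grenander-type estimator of the ironed virtual value keeps its cube-root behavior when regularity and smoothness are dropped. With linear utility and a fixed number of independent bidders, the resulting mechanism attains the minimax rate of regret. That rate is set by the seller's supply curves and is the same with or without Myerson regularity. The sharp dependence on the number of bidders and the case of unbounded values remain open.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Technical proofs}

We first collect some facts about ironing. For $p,q\in[0,1]$, we have $Q(q)\ge p$ if and only if $q\le S(p)$. We may therefore write $V=Q(U)$ and $V_j=Q(U_j)$ with iid uniform variables. Put $Y_n(q)\equiv n^{-1}\sum_j\one\{U_j\le q\}-q$.

The function $R$ is upper semicontinuous, with $0\le R(q)\le q$. Hence $\psi\le1$, and $\bar R$ is continuous, equals $R$ at $0$ and $1$, and is affine on each component of $\{R<\bar R\}$. It is also affine on each interval $[1-F(v),S(v)]$. Indeed, $R$ is linear inside this interval, so the concave function $\bar R-R\ge0$ vanishes there either everywhere or nowhere. It follows that $\varphi(V)=\psi(U)$ almost surely, and that for $c\le1$,
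\begin{equation}\label{eq:Pi}
\Pi(c)\equiv\max_q\{R(q)-cq\}=\E(\varphi(V)-c)^+ .
\end{equation}
The maximizers of $\bar R(q)-cq$ form an interval with endpoints $\pi(c,\infty)$ and $\pi[c,\infty)$. At both endpoints $R=\bar R$, so they attain \eqref{eq:Pi} and satisfy $Q(q)\ge c$.

These facts give \eqref{eq:myerson}. A threshold rule with price $p$ and sale probability $q$ raises $pq\le\bar R(q)=\E[\varphi(V)\one\{\text{sale}\}]$. Equality holds for the rule $\{\varphi>c\}$, whose threshold is $Q(q)$, and by taking limits also for $\{\varphi\ge c\}$. Given the state and the other bids, an incentive compatible allocation is a mixture of threshold rules. Its payment is at most the corresponding mixture of prices, with equality under the payment formula of Section 2.

Now apply the same facts to $F_n$, with revenue curve $R_n$. Each of the sets $\{\hat\varphi_n\ge c\}$ and $\{\hat\varphi_n>c\}$ has the form $\{v:1-F_n(v)<j/n\}$, where $j/n$ maximizes $R_n(q)-cq$. If $j\ge1$, the set is $[V_{(j)},1]$, and we put $(\hat p,\hat q)=(V_{(j)},S(V_{(j)}))$. If $j=0$, it is empty, and we put $(\hat p,\hat q)=(1,0)$. We call $(\hat p,\hat q)$ a \emph{fitted offer at cost $c$}.

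In both cases $\hat p=Q(\hat q)\ge c$, and for $u>0$ the value $Q(u)$ lies in the set if and only if $u\le\hat q$. Moreover,
\begin{equation}\label{eq:erm}
\hat q\ \text{ maximizes }\ M_n(q)\equiv(Q(q)-c)(q+Y_n(q)).
\end{equation}
To see this, note that $q+Y_n(q)$ is at most the empirical demand at price $Q(q)$. Thus $M_n\le\max_q\{R_n(q)-cq\}$, and $\hat q$ attains this bound.

\begin{proof}[Proof of Proposition \ref{pr:equiv}]
The function $\bar R_n$ is the least concave majorant of the origin and the points $(i/n,iV_{(i)}/n)$. Let $[j/n,l/n]$ be its maximal interval of linearity with $j\le n(1-F_n(v))<l$. Write $\bar R_n(q)=\alpha+cq$ there, so that $c=\hat\varphi_n(v)$.

We have $V_{(l)}\le v$. If $j=0$, then $V_{(l)}=V_{(1)}>v$, which is impossible. Hence $j\ge1$ and $v<V_{(j)}$. Majorization says that $V_{(i)}-c\le\alpha n/i$ for all $i$, with equality at $j$ and $l$. The two equalities force $\alpha>0$. The line $u\mapsto(u-c)/\alpha$ therefore equals $\hat\Lambda_n$ on $[V_{(l)},V_{(j)}]$, which gives the claim.
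\end{proof}

The next lemma is a peeling argument in the style of \citet[Section 3.2]{vw}.

\begin{lemma}\label{lm:peel}
Let $a\le c\le1$, $\omega=1-a$, $\Delta\ge0$ and $h>0$. Fix $q^*$ with $p^*\equiv Q(q^*)\ge a$. For a fitted offer at cost $c$, put $D=(p^*-c)q^*-(\hat p-c)\hat q$ and $\mathcal E=\{|\hat q-q^*|\le\Delta+D/h\}$. Then for all $r>0$,
\[
\Pp(D>r,\ \mathcal E)\le K(r_0/r)^2,\qquad r_0\equiv\omega\sqrt{\Delta/n}+\frac{\omega^2}{nh}+\frac{\omega}{n}.
\]
In particular, $\E[D^+\one_{\mathcal E}]\le Kr_0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:peel}]
For every $q_0\in[0,1]$ and $\delta\ge0$,
\begin{equation}\label{eq:max}
\Big\|\sup_{|q-q_0|\le\delta}|Y_n(q)-Y_n(q_0)|\Big\|_4\le K\big(\sqrt{\delta/n}+1/n\big).
\end{equation}
Indeed, consider the window on one side of $q_0$, with length $\delta'\le\delta$, and let it contain $m$ of the $U_j$. Then $n$ times the supremum over this window is at most $|m-n\delta'|$ plus $m$ times the Kolmogorov--Smirnov statistic of those $m$ points. By the Dvoretzky--Kiefer--Wolfowitz inequality and the binomial moments, its fourth moment is at most $K(1+n\delta)^2$.

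By \eqref{eq:erm},
\[
D\le(\hat p-c)(Y_n(\hat q)-Y_n(q^*))+(\hat p-p^*)Y_n(q^*).
\]
We may assume $r\ge r_0$. On $\mathcal E\cap\{r<D\le2r\}$, we have $|\hat q-q^*|\le\delta\equiv\Delta+2r/h$. The identity $(\hat p-p^*)q^*=(\hat p-c)(q^*-\hat q)-D$ gives $|\hat p-p^*|\le\eta\equiv\min\{\omega,(\omega\delta+2r)/q^*\}$. On this event, therefore,
\[
r\le\omega\sup_{|q-q^*|\le\delta}|Y_n(q)-Y_n(q^*)|+\eta|Y_n(q^*)|.
\]
Apply \eqref{eq:max} at $q_0=q^*$ and at $q_0=0$, and use $\eta^2q^*\le\omega^2\delta+2\omega r$. The $L^4$ norm of the right side is at most
\[
K\big(\sqrt{(\omega^2\delta+\omega r)/n}+\omega/n\big)\le K\sqrt{r_0r}.
\]
By Markov's inequality, the event has probability at most $K(r_0/r)^2$. Summing over $r,2r,4r,\dots$ gives the tail bound, and integrating it gives the expectation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:cross}]
For the first probability, take $c=b$, $q^*=\pi(a,\infty)$, and the fitted offer for $\{\hat\varphi_n\ge b\}$. Given the data, the probability equals $(\hat q-q^*)^+$. Also,
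\[
D=[\Pi(a)-(\hat p-a)\hat q]+(b-a)(\hat q-q^*)\ge(b-a)(\hat q-q^*).
\]
Lemma \ref{lm:peel} with $\Delta=0$ and $h=b-a\le\omega$ gives $\E(\hat q-q^*)^+\le Kr_0/h\le K\omega^2/(nh^2)$.

For the second, take $c=a$, $q^*=\pi[b,\infty)$, and the fitted offer for $\{\hat\varphi_n>a\}$. The conditional probability is $(q^*-\hat q)^+$. Optimality of $q^*$ at cost $b$ gives $D\ge(b-a)(q^*-\hat q)$, and the same bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
If the positive parts differ by at least $t$, the closed interval between them contains a band $[jt/2,(j+1)t/2]\subset[0,1]$ with $j$ an integer. There are at most $2/t$ such bands, and each contributes at most $K/(nt^2)$ by Lemma \ref{lm:cross}. The second claim follows from $\int_0^\infty2t\min\{1,K/(nt^3)\}\,dt\le Kn^{-2/3}$.
\end{proof}

\begin{lemma}\label{lm:price}
Let $c\le1$, $h>0$, $\omega=1-c$, $\Delta=\pi(c-h,c+h)$ and $q^*=\pi[c,\infty)$. The regret $D=\Pi(c)-(\hat p-c)\hat q$ of either fitted offer at cost $c$ satisfies
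\[
|\hat q-q^*|\le\Delta+D/h,\qquad\Pp(D>r)\le K(r_0/r)^2,\qquad\E D\le Kr_0,
\]
with $r_0$ as in Lemma \ref{lm:peel}.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:price}]
Since $R\le\bar R$, the regret is at least the integral of $|\psi-c|$ between $q^*$ and $\hat q$. The integrand is at least $h$ outside a set of measure $\Delta$. This proves the first claim, and Lemma \ref{lm:peel} with $a=c$ gives the others.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
For almost every $q\in(0,1)$, the derivative $\psi'(q)=-\kappa$ exists and is finite, and $v=Q(q)$ satisfies $\varphi(v)=\psi(q)$ and $\kappa(v)=\kappa$. Fix such a $q$.

\emph{Step 1: $\kappa=0$.} Fix $z,T>0$. Let $a=\psi(q)+zn^{-1/3}/2$ and $b=\psi(q)+zn^{-1/3}$. For large $n$, we have $\psi\le a$ on $[q-Tn^{-1/3},q]$. If $\hat\varphi_n(v)\ge b$, which requires $b\le1$, then $\hat\varphi_n(Q(u))\ge b$ for every $u$ in this interval. Lemma \ref{lm:cross} gives
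\[
Tn^{-1/3}\,\Pp(\hat\varphi_n(v)\ge b)\le K(1-a)^2z^{-2}n^{-1/3}.
\]
Since $T$ is arbitrary, the probability tends to zero. Deviations below $\psi(q)$ are handled in the same way on $[q,q+Tn^{-1/3}]$.

\emph{Step 2: $\kappa>0$.} Such a $q$ belongs to the contact set $\Gamma\equiv\{R=\bar R\}$. After discarding a null set, we may assume that it is a Lebesgue density point of $\Gamma$. The monotone function $Q$ agrees on $\Gamma\setminus\{0\}$ with the locally Lipschitz function $\bar R(u)/u$. Bracketing $u$ by points of $\Gamma$ shows that $Q(u)-v=O(|u-q|)$. Also, $m\equiv v-\psi(q)=q^{-1}\int_0^q(\psi(u)-\psi(q))\,du>0$.

Fix $z\in\mathbb R$ and let $c_n=\psi(q)+zn^{-1/3}$. Take the fitted offer for $\{\hat\varphi_n\ge c_n\}$, and put $\hat s=n^{1/3}(\hat q-q)$. Because $\kappa>0$, both $\pi[c_n,\infty)-q$ and $\pi(c_n-n^{-1/3},c_n+n^{-1/3})$ are $O(n^{-1/3})$. Lemma \ref{lm:price} with $h=n^{-1/3}$ then gives $\hat s=O_p(1)$.

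For $u=q+sn^{-1/3}$, write $n^{2/3}(M_n(u)-M_n(q))=X_n(s)-J_n(s)$, where
\begin{align*}
J_n(s)&\equiv n^{2/3}(\bar R(u)-R(u))\ge0,\\
X_n(s)&\equiv n^{2/3}\{\bar R(u)-\bar R(q)-c_n(u-q)\}\\
&\quad+n^{2/3}(Q(u)-c_n)(Y_n(u)-Y_n(q))+n^{2/3}(Q(u)-v)Y_n(q).
\end{align*}
On compact sets, the last term is uniformly $O_p(n^{-1/6})$, and the local uniform empirical process $n^{2/3}(Y_n(u)-Y_n(q))$ converges weakly to $\mathbf B(s)$ \citep{kim}. Hence $X_n$ converges weakly, in the supremum norm on compact sets, to
\[
X(s)\equiv m\mathbf B(s)-\kappa s^2/2-zs .
\]

The function $J_n$ need not converge. However, it vanishes on $\Gamma_n\equiv n^{1/3}(\Gamma-q)$, whose gaps in $[-T,T]$ shrink to zero because $q$ is a density point. By \eqref{eq:erm} and the asymptotic equicontinuity of $X_n$,
\[
X_n(\hat s)-J_n(\hat s)\ge\sup_{\Gamma_n\cap[-T,T]}X_n=\sup_{[-T,T]}X_n-o_p(1).
\]
This holds for each $T$, and hence along some sequence $T_n\to\infty$. Since $\hat s$ is tight, we get $J_n(\hat s)=o_p(1)$, and $\hat s$ maximizes $X_n$ on $[-T_n,T_n]$ up to $o_p(1)$. The process $X$ is continuous with an almost surely unique maximizer. The argmax theorem \citep[Theorem 3.2.2]{vw} and Brownian scaling give
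\[
\hat s\overset{d}{\to}(2m/\kappa)^{2/3}Z-z/\kappa .
\]
Finally, $\hat\varphi_n(v)\ge c_n$ if and only if $\hat s\ge0$. The probability of this event tends to $\Pp((4\kappa m^2)^{1/3}Z\ge z)$, which proves (i).

\emph{Step 3: regret.} For almost every $c$, the distribution function of $\pi$ has the finite derivative $g(c)$. If $g(c)=0$, Lemma \ref{lm:price} with $h=Tn^{-1/3}$ gives $\limsup n^{2/3}\E r_n(c)\le K/T$ for every $T$.

If $g(c)>0$, then $q=\pi[c,\infty)$ is the only solution of $\psi(q)=c$, and $\psi'(q)=-1/g(c)$. The set of such $c$ for which $q$ was discarded above has $\pi$-measure zero. Since $g>0$ on this set, it also has Lebesgue measure zero. For the remaining $c$, Step 2 applies with $z=0$ and $m=p(c)-c$, and
\[
n^{2/3}r_n(c)=\kappa\hat s^2/2+J_n(\hat s)+o_p(1)\overset{d}{\to}(2m^4g(c))^{1/3}Z^2 .
\]
The tail bound of Lemma \ref{lm:price} gives uniform integrability, which proves (ii).

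In (iii), we have $\Phi(w)=\int(w-c)^+dG(c)$. The plug-in quantity is $\int\one\{\hat\varphi_n(v)\ge c\}\,dG(c)$, and its expected cost is $\int c\one\{\hat\varphi_n(v)\ge c\}\,dG(c)$. Payments are linear in the allocation, so $\Reg(\hat M_n,F)=\int_0^1r_n\,dG$. With $h=n^{-1/3}$, Lemma \ref{lm:price} gives
\[
n^{2/3}\E r_n(c)\le K\big(1+\sqrt{\pi(c-h,c+h)/h}\big).
\]
Since $\int\pi(c-h,c+h)\,dc=2h$, the right side is bounded in $L^2[0,1]$. The convergence in (ii) therefore holds in $L^1[0,1]$, and (iii) follows.
\end{proof}

\begin{lemma}\label{lm:pack}
Let $G$ be a supply curve with $G(1)>0$. Fix $t>0$, and write $L=L_t$ and $h(x)=t/L(x)$. Then
\begin{enumerate}[label=(\roman*)]
\item $\int_I\one\{|c(x)-s|<h(x)\}L(x)^{-1}dx\le2$ for every $s\in\mathbb R$;
\item $|\{y\in I:|c(y)-c(x)|\le4h(x)\}|\ge L(x)/2$ for every $x\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:pack}]
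Call $x$ and $y$ neighbors if $(y-x)(c(y)-c(x))\le t$. Since $0\le c\le1$, we have $L>0$.

Let $E=\{x:0\le c(x)-s<h(x)\}$, and suppose that $y<x$ in $E$ are not neighbors. Put $d=c(x)-s$. Then $0<c(x)-c(y)\le d$, so $x-y>t/d$. Every point of $[x-t/d,x]$ is then a neighbor of $x$. This gives $L(x)\ge t/d>L(x)$, a contradiction. Hence $L\ge|E|$ on $E$, and $\int_EL^{-1}\le1$. The set where $c(x)<s$ is symmetric, which proves (i).

For (ii), the neighbors of $x$ at distance at least $L(x)/4$ have measure at least $L(x)/2$. Each satisfies $|c(y)-c(x)|\le4t/L(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}, upper bound]
\emph{Step 1: integrating over costs.} Fix a bidder, with virtual value law $\pi$. For $c\ge0$ and $\omega=(1-c)^+$, define
\[
\rho(c)\equiv\inf_{h>0}\Big\{\omega\sqrt{\pi(c-h,c+h)/n}+\frac{\omega^2}{nh}\Big\}+\frac1n .
\]
We claim that every supply curve $G$ satisfies
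\begin{equation}\label{eq:int}
\int_{[0,\infty)}\rho\,dG\le3\varepsilon_n(G)+1/n .
\end{equation}
On $[0,1]$, the measure $dG$ is the image of Lebesgue measure on $I$ under $c(\cdot)$. Take $t>\varepsilon_n(G)$, so that $A(t)<nt^2$. At the cost $c(x)$, choose $h=h(x)$, and put $\Delta(x)=\pi(c(x)-h(x),c(x)+h(x))$. Integrating Lemma \ref{lm:pack}(i) against $\pi(ds)$ gives $\int_I\Delta/L\le2$. By the Cauchy--Schwarz inequality,
\[
\int\rho\,dG\le\sqrt{2A(t)/n}+\frac{A(t)}{nt}+\frac1n\le3t+\frac1n .
\]
Letting $t\downarrow\varepsilon_n(G)$ proves \eqref{eq:int}.

\emph{Step 2: splitting the regret.} Let $W_i=\varphi_i(V^i)^+$, $\hat W_i=\hat\varphi_{i,n}(V^i)^+$ and $e=\hat W-W$. Let $\hat x$ and $\hat P$ be the plug-in allocation and payments, averaged over $\xi$. Then $\hat x$ is a subgradient of $\Phi$ at $\hat W$, and the averaged cost is $\hat W\cdot\hat x-\Phi(\hat W)$. By \eqref{eq:myerson},
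\begin{equation}\label{eq:split}
\E\Reg(\hat M_n,\mathbf F)=\sum_i\E[W_i\hat x_i-\hat P_i]+\E[\Phi(W)-\Phi(\hat W)+e\cdot\hat x].
\end{equation}

\emph{Step 3: the first term.} Condition on the data and on the rivals' values, and let $G=G_{i,\hat W}$. As a function of $s=\hat\varphi_{i,n}(V^i)$, the quantity $\hat x_i$ lies between $G(s-)$ and $G(s)$. It is therefore an integral over $c\in[0,1]$, with respect to $dG$, of convex combinations of $\one\{s\ge c\}$ and $\one\{s>c\}$. These are the two fitted offers at cost $c$, and $\hat P_i$ is the same mixture of their payments.

For either offer, the conditional expectation of $(W_i-\hat p)\one\{\text{sale}\}$ is at most $\Pi(c)-(\hat p-c)\hat q$, by \eqref{eq:Pi} and $c\ge0$. The curve $G$ is independent of the sample of bidder $i$. Lemma \ref{lm:price} and \eqref{eq:int} thus give
\[
\E[W_i\hat x_i-\hat P_i]\le K\,\E\int\rho\,dG\le K(\varepsilon_n+1/n).
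\]

\emph{Step 4: the second term.} Take a subgradient $y$ of $\Phi$ at $W$, and let $\Psi(z)=\Phi(W+z)-\Phi(W)-y\cdot z\ge0$. Since $e\cdot\hat x\le\Phi(W+2e)-\Phi(W+e)$, the last bracket in \eqref{eq:split} is at most $\Psi(2e)-2\Psi(e)\le\Psi(2e)$. Let $\mathbf u_i$ be the $i$th unit vector. By convexity,
\[
\Psi(2e)\le\frac1N\sum_i\Psi(2Ne_i\mathbf u_i)\le2\sum_i\int|e_i|\,\one\{|W_i-c|\le2N|e_i|\}\,dG_{i,W}(c).
\]
The curve $G_{i,W}$ is independent of $(W_i,e_i)$. In view of \eqref{eq:int}, it remains to show that for $c\ge0$,
\begin{equation}\label{eq:beta}
\E\big[|e_i|\,\one\{|W_i-c|\le2N|e_i|\}\big]\le KN^3\rho(c).
\end{equation}

For $\tau\in\{1/2,1/4,\dots\}$, let $\mathcal E_\tau$ be the event that $\tau<|e_i|\le2\tau$ and $|W_i-c|\le4N\tau$. On this event, a band $[a,a+\tau/2]$ lies between $W_i$ and $\hat W_i$, where $a$ is a multiple of $\tau/2$ and $|a-c|\le6N\tau$. There are at most $25N$ such bands, and each has $1-a\le\omega+6N\tau$. By Lemma \ref{lm:cross},
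\[
\Pp(\mathcal E_\tau)\le\frac{KN\omega^2}{n\tau^2}+\frac{KN^3}{n}.
\]
For any $h>0$, we also have $\Pp(\mathcal E_\tau)\le\Delta\equiv\pi(c-h,c+h)$ when $4N\tau<h\le c$. To cover $h>c$ as well, let $\pi^+$ be the law of $W_i$, and replace $\Delta$ by $\Delta^+\equiv\pi^+(c-h,c+h)$. Then $\Pp(\mathcal E_\tau)\le\Delta^+$ whenever $4N\tau<h$. Step 1 holds for any probability law, so in \eqref{eq:beta} we may define $\rho$ with $\pi^+$ in place of $\pi$. The left side of \eqref{eq:beta} is at most
\begin{align*}
\sum_\tau2\tau\Pp(\mathcal E_\tau)
&\le K\sum_\tau\min\Big\{\tau\Delta^+,\frac{N\omega^2}{n\tau}\Big\}+K\sum_{\tau\ge h/(4N)}\frac{N\omega^2}{n\tau}+\frac{KN^3}{n}\\
&\le K\Big(\omega\sqrt{N\Delta^+/n}+\frac{N^2\omega^2}{nh}+\frac{N^3}{n}\Big).
\end{align*}
Minimizing over $h$ proves \eqref{eq:beta} in this form. Summing over the $N$ bidders completes the proof.
\end{proof}

Both lower bounds rest on the following application of Assouad's method.

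\begin{lemma}\label{lm:assouad}
Take finitely many $s_k\in[0,1)$, and put $\omega_k=1-s_k$. Let $0<H_k\le\omega_k/400$, and suppose that the intervals $[s_k-2H_k,s_k+2H_k]$ are disjoint. Let $\ell\ge0$ be a loss with $\ell(s_k+H_k,z)+\ell(s_k-H_k,z)\ge t$ for all $k$ and all actions $z$. Then every data-dependent rule $\tilde z(v)$ satisfies
\[
\sup_{F\in\mathcal F_{\rm reg}}\E\int\ell(\varphi(v),\tilde z(v))\,dF(v)\ge\frac tK\min\Big\{1,\sum_k\frac{\omega_k^2}{nH_k^2}\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lm:assouad}]
Order the points so that $s_1>s_2>\cdots$. Choose $0<\delta_k\le\omega_k^2/(2048nH_k^2)$ with $\sum_k\delta_k$ as large as possible subject to $\sum_k\delta_k\le1/2$. Starting at $q=1/2$, lay out consecutive blocks of lengths $\delta_k$.

For a sign vector $\sigma$, let $\psi_\sigma(q)=1-\omega_1q/2$ on $[0,1/2]$, and let $\psi_\sigma=-1/2$ after the last block. On the three thirds of block $k$, let it take the values
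\[
s_k+H_k\cdot(1,1,-2)\ \text{ if }\sigma_k=+,\qquad s_k+H_k\cdot(2,-1,-1)\ \text{ if }\sigma_k=-.
\]
Then $\psi_\sigma$ is nonincreasing. The function $Q_\sigma(q)=q^{-1}\int_0^q\psi_\sigma$ takes values in $[0,1]$, and it is continuous and piecewise smooth with negative derivative. It thus defines a distribution in $\mathcal F_{\rm reg}$ with virtual value $\psi_\sigma(q)$ at $Q_\sigma(q)$. On block $k$,
\[
Q_\sigma(q)-\psi_\sigma(q)\ge\int_0^{1/2}(\psi_\sigma(u)-\psi_\sigma(q))\,du\ge\omega_k/4 .
\]

Consider two sign vectors that differ only at $k$, and mark their distributions by $\pm$. Both patterns sum to zero, so the distributions agree outside a common value interval $\mathcal V_k$ of probability $\delta_k$. This interval does not depend on $\sigma$.

On $\mathcal V_k$, the hazard rates are $1/(v-\varphi_\pm(v))$. Their ratio, in either order, is at most $1+\theta$, where $\theta\equiv16H_k/\omega_k\le1/25$. Each hazard rate integrates to at most $2\delta_k$ over $\mathcal V_k$. Consequently,
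\[
|S_+-S_-|\le|\log(S_+/S_-)|\le2\theta\delta_k\le\delta_k/12,\qquad|\log(f_+/f_-)|\le2\theta .
\]
It follows that $\int(\sqrt{f_+}-\sqrt{f_-})^2\le2\theta^2\delta_k\le1/(4n)$. The two laws of the sample are therefore at total variation distance at most $1/2$.

Consider the values $v$ for which both $S_+(v)$ and $S_-(v)$ lie in the middle third of block $k$. There, $\varphi_\pm(v)=s_k\pm H_k$. This set has $f_+$-mass at least $\delta_k/6$, so $\min(f_+,f_-)$ integrates to at least $\delta_k/7$ over it. The two expected losses on $\mathcal V_k$ thus sum to at least $t\delta_k/14$. Averaging over $\sigma$ and summing over $k$ gives the lower bound $t\sum_k\delta_k/28$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:lower}]
Apply Lemma \ref{lm:assouad} with $\ell(s,z)=(s^+-z)^2$, with $H_k=H\equiv n^{-1/3}/800$, and with points $s_k$ spaced $5H$ apart across $[1/4,1/2]$. We may take $t=2H^2$, and the sum in the lemma is at least $1/(80nH^3)\ge1$.
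\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}, lower bound]
Fix $i$, $w$ and $G=G_{i,w}$. It suffices to bound the minimax regret below by $t/K$ whenever $nt^2\le A(t)$ and $t\ge6400/n$.

\emph{Step 1: choosing the intervals.} In the notation of Lemma \ref{lm:pack}, let $H(x)=8h(x)$ and $I_0=\{x\in I:H(x)\le(1-c(x))/400\}$. Outside $I_0$ we have $(1-c)L<3200t$, so
\[
\int_{I_0}(1-c)^2L\ge nt^2/2 .
\]
Attach to each $x\in I_0$ the interval $[c(x)-2H(x),c(x)+2H(x)]$. Pick $x_1$ with $L(x_1)\ge\frac12\sup_{I_0}L$, and delete every point whose interval meets that of $x_1$. Repeat with the remaining points. The process stops, because the chosen intervals are disjoint, have length at least $32t$, and have centers in $[0,1]$. Write $s_k=c(x_k)$, $\omega_k=1-s_k$ and $H_k=H(x_k)$.

A point $x$ deleted at step $k$ has $L(x)\le2L(x_k)$ and $|c(x)-s_k|\le6H(x)$. In particular, $1-c(x)\le2\omega_k$. Among these points, those with $b<L(x)\le2b$ satisfy $|c(x)-s_k|\le48t/b$ and $h(x)\ge t/(2b)$. Each of them thus has $|c(x)-s|<h(x)$ for some $s$ in a fixed grid of at most $K$ points. By Lemma \ref{lm:pack}(i), the integral of $L$ over them is at most $Kb^2$. Summing over $b=2^{-j}L(x_k)$, $j\ge0$, and then over $k$, we obtain
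\[
nt^2/2\le K\sum_k\omega_k^2L(x_k)^2,\qquad\text{and hence}\qquad\sum_k\frac{\omega_k^2}{nH_k^2}\ge\frac1K .
\]

\emph{Step 2: the loss.} Let an action be a pair $z=(z_1,z_2)$ such that
\[
\ell(s,z)\equiv\Phi(s,w_{-i})-sz_1-z_2\ge0\quad\text{for all }s .
\]
Subtracting $2\ell(s_k,z)\ge0$ and using Lemma \ref{lm:pack}(ii), we find
\[
\ell(s_k+H_k,z)+\ell(s_k-H_k,z)\ge\int(H_k-|c-s_k|)^+\,dG(c)\ge\frac{H_k}{2}\cdot\frac{L(x_k)}{2}=2t .
\]

Give each rival $j$ the uniform distribution on a subinterval of $[0,1]$ that contains $w_j$ and has length $\eta$. This distribution is regular, and its virtual values are within $2\eta$ of $w_j$. For any rule $\tilde M_n$, let $\tilde z(v)$ be the expectation of $(x_i,\sum_{j\ne i}w_jx_j-C(x,\xi))$ given $V^i=v$ and the sample of bidder $i$. By the definition of $\Phi$, this is an action. By \eqref{eq:myerson},
\[
\E\Reg(\tilde M_n,\mathbf F)\ge\E\int\ell(\varphi_i(v),\tilde z(v))\,dF^i(v)-4N\eta .
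\]
Apply Lemma \ref{lm:assouad} and let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:rates}]
By Theorem \ref{th:minimax}, it suffices to evaluate $\varepsilon_n$.

For (i), dominated convergence gives $A(t)\downarrow A(0)$ as $t\downarrow0$, so $n\varepsilon_n^2\to A(0)$. A maximal linear piece of length $l$ and slope $c<1$ contributes $l^2(1-c)^2$ to $A(0)$, and nothing else contributes.

For (ii), we have $(y-x)(c(y)-c(x))\asymp(y-x)^2\max(x,y)^{\gamma-2}$, with constants depending on $\gamma$. Hence $L_t(x)\asymp\sqrt t\,\max(x,t^{1/\gamma})^{1-\gamma/2}$ for $t\le1$. In the three cases, $A(t)$ is therefore of order $\sqrt t$, $\sqrt t\log(1/t)$ and $t^{2/\gamma}$ as $t\downarrow0$. Solving $nt^2\asymp A(t)$ gives the rates.

For (iii), $G_{i,w}(s)=\E[\xi_i\one\{\xi_is\ge\tau\}]$, where $\tau=\max\{c_0,\max_{j\ne i}\xi_jw_j\}$ is independent of $\xi_i$. If the densities are bounded by $\beta$, this curve is Lipschitz with constant $\beta/c_0$. Thus $L_t\le2\sqrt{\beta t/c_0}$ and $\varepsilon_n\le(4\beta/c_0)^{1/3}n^{-2/3}$. Since $G_{1,0}(s)>0$ for some $s<1$, the matching lower bound follows from the remark after Theorem \ref{th:minimax}.
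\end{proof}

\end{document}
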